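# A Fourth-Root Law for Certified Robustness with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) certifies a classifier against adversarial examples by randomizing what the classifier sees, and one private front end can serve any number of downstream models. We determine how much accuracy such a shared front end must lose under 2-norm attacks. Standard noise layers answer $k$ Lipschitz queries about an $n$-dimensional input with error of order $\min(k,n)^{1/2}$, and no placement or adaptive combination of them does better. We show that the optimum is instead a fourth root. A new $(\epsilon,\delta)$-DP layer, which moves a hidden copy of the input at random along each query's gradient, answers $k$ adaptive queries with error $O(k^{1/4}\log^{3/4}(1/\delta)/\epsilon)$ in every dimension. It yields, for every compactly supported data distribution, one label-free auto-encoder that certifies every classifier at an $\Omega((n\log n)^{-1/4})$ fraction of its robustness radius, up to a small loss in accuracy. Matching lower bounds show that the dependence on $k$, $n$, $\epsilon$ and $\delta$ is optimal. The auto-encoder is an existence result and is not efficient.

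## I. Introduction

A certified defense attaches to each prediction a proof that no small change to the input would alter it. Lecuyer et al. [1] obtained such proofs from differential privacy. Their defense, PixelDP, makes an early part of the network DP with respect to the input's features and treats everything after it as post-processing. The idea grew into randomized smoothing [2], which remains a leading way to certify large models.

Post-processing suggests a stronger design, which [1] used for ImageNet: put the noise in a separate auto-encoder and stack the classifier on top. The same auto-encoder then gives sound certificates for every task. Whether it keeps every task *accurate* is a different matter. This leads to our question: **how much must one private encoder lose when it serves all robust tasks at once?**

A robust task is described by a Lipschitz function, its signed margin. Suppose we must preserve $k$ such functions of an $n$-dimensional input against attacks of size $L$. Adding noise to each function costs about $L\sqrt k$. Adding noise to the input costs about $L\sqrt n$. Later designs denoise the input [3], [4] or add noise in adaptive steps [5], and they are subject to the same square root.

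We show that the square root is a limitation of these mechanisms and not of DP. With $\ell=\ln(2/\delta)$, the optimal error is

$$\Theta\Big(\frac{L}{\epsilon}\;\ell^{3/4}\,\min\{k,\ n\ln(en/\ell)\}^{1/4}\Big).\tag{1}$$

Here the error is averaged over the data and the queries, for the worst distribution and the worst queries. The formula holds for $\epsilon\le1$, $\delta\le\epsilon^2/20$, $n\ge\ell$ and $k\ge C_0\ell$, with $C_0$ an absolute constant. To our knowledge, no exponent below $1/2$ was known for general Lipschitz queries.

§II sets up the problem and proves the square-root barrier for existing noise layers.

§III-B introduces the *recoil layer*, which attains $k^{1/4}$ in every dimension (first contribution, Theorem 1). The result applies to any statistic of bounded 2-norm sensitivity, so it also improves on composition in ordinary database privacy.

§III-C and §III-D turn the layer into an auto-encoder that depends only on the unlabeled data distribution (second contribution, Theorem 2). Any classifier can be stacked on it without retraining. A margin of order $L(n\log n)^{1/4}$ then suffices for certification, where standard layers require $L\sqrt n$.

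§IV proves that no $(\epsilon,\delta)$-DP encoder of any kind does better (third contribution, Theorem 3).

## II. The Cost of a Shared Noise Layer

### A. Adversarial ML Background

Inputs lie in $\mathbb R^n$, and $\|\cdot\|$ is the 2-norm. All maps are measurable. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

**Queries.** A *query* is a 1-Lipschitz function $f:\mathbb R^n\to\mathbb R$. A 1-Lipschitz function on a subset of $\mathbb R^n$ extends to a query by McShane's formula $x\mapsto\inf_y\{f(y)+\|x-y\|\}$.

**Robust Accuracy.** Fix a distribution of labeled examples $(x,y)$. The *robust accuracy at radius $R$* of a classifier $h:\mathbb R^n\to\{1,\dots,K\}$ is the probability that $h(x')=y$ for all $x'$ with $\|x'-x\|<R$.

### B. DP Background

Fix an attack size $L>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, so that $\ell=\ln(2/\delta)>1$. A randomized map $M$ on $\mathbb R^n$ is *$(\epsilon,\delta)$-PixelDP* if

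$$P(M(x)\in S)\le e^{\epsilon}P(M(x')\in S)+\delta$$

for all events $S$ and all $x,x'$ with $\|x-x'\|\le L$. We use the following standard facts [7].

- The property is preserved by post-processing and by mixtures.
- The parameters of independent releases add.
- Inputs within distance $mL$, for an integer $m$, satisfy the inequality with parameters $m\epsilon$ and $\delta(e^{m\epsilon}-1)/(e^\epsilon-1)$. This is group privacy.
- Adding Gaussian noise with standard deviation at least $\sqrt{2\ln(1.25/\delta)}\,L/\epsilon$ to each coordinate of $x$ is $(\epsilon,\delta)$-PixelDP.

Let $A$ be an $(\epsilon,\delta)$-PixelDP map that outputs a probability vector over labels. Proposition 1 of [1] shows that if

$$\mathbb E A_y(x)>e^{2\epsilon}\max_{i\ne y}\mathbb E A_i(x)+(1+e^\epsilon)\delta,\tag{2}$$

then $y$ has the highest expected score at every point within $L$ of $x$. The *certified accuracy* of $A$ is the probability that (2) holds for the true label.

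For statements about certified accuracy we take $(\epsilon,\delta)=(1,0.05)$, the values used in [1]. With two labels, (2) then forces the wrong label's expected score below $0.098$.

### C. The Square-Root Barrier

Call $M$ *$\lambda$-concentrated* if

$$\mathrm{KL}(M(x)\,\|\,M(x'))\le\frac{\|x-x'\|^2}{2\lambda^2}\qquad\text{for all }x,x'.$$

Shifting Gaussian or Laplace noise of scale $b$ by a vector $u$ gives divergence at most $\|u\|^2/(2b^2)$. Hence every noise layer calibrated as in [1] is $(L/\epsilon)$-concentrated, whatever its position and its pre-noise computation. Post-processing preserves concentration. By the chain rule, an adaptive sequence of layers is concentrated with $\lambda^{-2}=\sum_i\lambda_i^{-2}$, which is the 2-norm budget used in [5].

A packing argument in the style of [9], [10] limits all these designs.

**Proposition 1. (Square-Root Barrier)** *Let $d\le n$ and $R=\lambda\sqrt d/80$. There are a finitely supported distribution $\mu$ and queries $f_1,\dots,f_d$, equal to $\pm R$ on its support, with the following property. For every $\lambda$-concentrated $M$, there is a $j$ such that $\operatorname{sign}f_j(x)$ cannot be predicted from $M(x)$, $x\sim\mu$, with probability above $0.55$.*

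*Proof.* By volume, the unit ball contains $2^n$ points at mutual distance at least $1/2$. Scaling gives points $x_z$, $z\in\{\pm1\}^d$, with mutual distances in $[2R,8R]$. Let $z$ be uniform, set $f_j(x_z)=Rz_j$, and extend $f_j$ to a query.

For $Y=M(x_z)$, convexity of the divergence gives $I(z;Y)\le32R^2/\lambda^2=d/200$. The bits of $z$ are independent, so $I(z_j;Y)\le1/200$ for some $j$. By Pinsker's inequality, $(z_j,Y)$ is within total variation $0.05$ of an independent pair. ∎

Every estimate of this $f_j$ has mean error at least $0.45R$. The task $\operatorname{sign}f_j$ admits robust accuracy $1$ at radius $R$, yet no network stacked on $M$ has certified accuracy above $0.55/0.9<0.62$. A different kind of layer is needed.

## III. The Recoil Defense

### A. Architecture

The recoil layer keeps a hidden state, initially $X_0=x$, and has two noise scales $\sigma$ and $\tau$. In round $j=1,\dots,k$ it receives a differentiable query $g_j$, which may depend on earlier answers. It draws independent standard normal scalars $W_j,B_j$ and sets

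$$a_j=g_j(X_{j-1})+\sigma W_j,\qquad X_j=X_{j-1}+\tau B_j\,\nabla g_j(X_{j-1}).\tag{3}$$

Only the answers $a_j$ are released.

Each measurement disturbs the state in the one direction that was measured. Repeated measurements of a direction therefore stop revealing where the state started. We will see that the total first-order leakage is of order $L^2/(\sigma\tau)$, regardless of $k$.

What accumulates is the effect of curvature. If the gradients are $\beta$-Lipschitz, it contributes about $k\beta^2L^4/\sigma^2$. We can afford to smooth each query until $1/\beta\approx\sigma$, and this term is then small once $\sigma\approx Lk^{1/4}$. The smoothing is due to Lasry and Lions [8], and Appendix A recalls the proof.

**Lemma 1. (Lasry–Lions Smoothing)** *For every query $f$ and $\beta>0$, there is a query $g$ with $\beta$-Lipschitz gradient and $\sup|g-f|\le1/\beta$.*

### B. DP Noise Layer

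**Proposition 2. (Privacy of the Recoil Layer)** *Let $s=6L\sqrt\ell/\epsilon$. Suppose each $g_j$ is a query with $\beta$-Lipschitz gradient, and*

$$0<\tau\le\sigma,\qquad \sigma\tau\ge s^2,\qquad \tau^2\beta^2\le\frac1{24k\ell}.$$

*Then $x\mapsto(a_1,\dots,a_k)$ is $(\epsilon,\delta)$-PixelDP.*

*Proof.* Fix $x,x'$ with $\|x-x'\|\le L$, and fix any coins used to choose the queries. We shift the noise so that a run from $x'$ reproduces the answers of the run from $x$. We then show that the shift is small.

**Step 1: The shifted run.** Run (3) from $x$ with noise $\xi_j=(W_j,B_j)$. Define a second run from $X_0'=x'$ inductively. Write $D_j=X_j-X_j'$ and

$$v_j=\nabla g_j(X_{j-1}),\qquad v_j'=\nabla g_j(X'_{j-1}),$$

$$r_j=g_j(X_{j-1})-g_j(X'_{j-1}),\qquad p_j=\langle v_j',D_{j-1}\rangle.$$

The second run uses noise $\xi_j'=\xi_j+u_j$, where $u_j=(r_j,p_j)/\sigma$. Note that $u_j$ is determined by $\xi_1,\dots,\xi_{j-1}$.

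Its $j$th answer is $g_j(X'_{j-1})+\sigma W_j+r_j=a_j$. So the two runs give the same answers and receive the same queries. With $\gamma=\tau/\sigma\le1$,

$$D_j=\bar D_j+\tau B_j(v_j-v_j'),\qquad\text{where }\bar D_j=D_{j-1}-\gamma p_jv_j'.$$

**Step 2: A potential.** Since $\|v_j'\|\le1$ and $\gamma\le1$,

$$\|\bar D_j\|^2=\|D_{j-1}\|^2-2\gamma p_j^2+\gamma^2p_j^2\|v_j'\|^2\le\|D_{j-1}\|^2-\gamma p_j^2.$$

Thus first-order leakage is paid for by a decrease in the distance between the states. Define

$$\Psi_j=\|D_j\|^2+\gamma\sum_{i\le j}p_i^2,\qquad\kappa=\tau\beta.$$

We have $\tau\|v_j-v_j'\|\le\kappa\|D_{j-1}\|$. Expanding $\|D_j\|^2$ gives

$$\Psi_j\le\Psi_{j-1}\big(1+2\theta_jB_j+\kappa^2B_j^2\big),\qquad \theta_j=\frac{\tau\langle\bar D_j,v_j-v_j'\rangle}{\Psi_{j-1}},$$

with $\theta_j=0$ if $\Psi_{j-1}=0$. Here $\theta_j$ is determined by the past, and $|\theta_j|\le\kappa$. Therefore

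$$\Psi_j\le L^2e^{U_j},\qquad U_j=\sum_{i\le j}(2\theta_iB_i+\kappa^2B_i^2).$$

Put $q=2\ell$, so that $q\ge1$ and $q\kappa^2\le1/4$. Conditionally on the past,

$$\mathbb E\,e^{q(2\theta_jB_j+\kappa^2B_j^2)}=\frac{\exp\big(2q^2\theta_j^2/(1-2q\kappa^2)\big)}{\sqrt{1-2q\kappa^2}}\le e^{4q^2\kappa^2+2q\kappa^2}\le e^{6q^2\kappa^2}\le e^{\ell/k}.$$

So $\exp(qU_j-j\ell/k)$ is a nonnegative supermartingale starting at 1. By the maximal inequality, the event $G=\{\max_jU_j\le1\}$ fails with probability at most $e^{\ell-q}=\delta/2$.

**Step 3: The size of the shift.** On $G$, we have $\|D_j\|^2\le eL^2$ for all $j$, and $\sum_jp_j^2\le eL^2/\gamma$. Taylor's theorem gives $|r_j-p_j|\le\beta\|D_{j-1}\|^2/2$. Hence $r_j^2\le2p_j^2+e^2\beta^2L^4/2$ on $G$, and

$$H:=\sum_j\|u_j\|^2\le\frac{3eL^2}{\sigma\tau}+\frac{e^2k\beta^2L^4}{2\sigma^2}\le\frac{3eL^2}{s^2}+\frac{e^2L^4}{48\ell s^4}\le\frac{9L^2}{s^2}=\frac{\epsilon^2}{4\ell}.$$

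**Step 4: Change of measure.** Let $T=\sum_j\langle u_j,\xi_j\rangle$ and $\Lambda=e^{-T-H/2}$. Then $\mathbb E\Lambda=1$. Under the measure $P'=\Lambda P$, each $\xi_j$ is conditionally $\mathcal N(-u_j,I)$, so the $\xi_j'$ are independent standard normal vectors. Under $P'$, the answers therefore have the law of an ordinary run from $x'$.

On $G$, the inequality $\Lambda<e^{-\epsilon}$ implies $T>3\epsilon/4$. Take $t=3\ell/\epsilon$. The variable $e^{tT-t^2H/2}$ has mean 1, and it exceeds $e^{9\ell/8}$ on $G\cap\{T>3\epsilon/4\}$. By Markov's inequality this event has probability at most $\delta/2$.

Thus $P(\Lambda<e^{-\epsilon})\le\delta$, and for every $S$,

$$P(a\in S)\le\delta+P(a\in S,\ \Lambda\ge e^{-\epsilon})\le\delta+e^\epsilon P'(a\in S).\qquad∎$$

**Theorem 1. (Fourth-Root Composition)** *For all $n$ and $k$, there is an $(\epsilon,\delta)$-PixelDP mechanism that answers $k$ adaptively chosen queries $f_1,\dots,f_k$ so that, for every $x\in\mathbb R^n$ and every $j$,*

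$$\big(\mathbb E(a_j-f_j(x))^2\big)^{1/2}\le42\,\frac L\epsilon\,k^{1/4}\ell^{3/4}.$$

*Proof.* Set $\sigma=s(k\ell)^{1/4}$, $\tau=s(k\ell)^{-1/4}$ and $1/\beta=\tau\sqrt{24k\ell}=\sqrt{24}\,\sigma$. Replace each $f_j$ by the $g_j$ of Lemma 1 and run (3). Proposition 2 gives privacy.

The process $X_j-x$ is a martingale whose increments have mean square at most $\tau^2$. So $\mathbb E\|X_{j-1}-x\|^2\le k\tau^2\le\sigma^2$. Finally,

$$|a_j-f_j(x)|\le\sigma|W_j|+\|X_{j-1}-x\|+1/\beta.\tag{4}$$

The right side has root mean square at most $(2+\sqrt{24})\sigma\le7\sigma$. ∎

### C. Auto-encoder Construction

We now remove the dependence on the number of queries. Assume $n\ge\ell$, and put

$$N=n\ln(en/\ell),\qquad V=\frac L\epsilon\,\ell^{3/4}N^{1/4}.$$

We first treat a known list of any length. As in the projection mechanism [11], we collect noisy answers and fit an input to them by least squares.

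**Lemma 2. (Auto-encoder for a List)** *For every nonempty compact $\Omega\subset\mathbb R^n$ and all queries $f_1,\dots,f_k$, there is an $(\epsilon,\delta)$-PixelDP map $M:\mathbb R^n\to\Omega$ such that*

$$\frac1k\sum_j\mathbb E\big(f_j(M(x))-f_j(x)\big)^2\le C_1V^2\qquad\text{for all }x\in\Omega.$$

*Proof.* Repeat the list if necessary so that $k\ge N$. Let $s_1=17L\sqrt\ell/\epsilon$ and $\alpha=s_1(N\ell)^{1/4}=17V$.

**Encoder.** Release $\tilde x=x+s_1Z$, with $Z$ standard normal in $\mathbb R^n$. Independently, run (3) from $x$ on the smoothed queries, with

$$\sigma=\alpha\sqrt{k/N},\qquad\tau=s_1^2/\sigma,\qquad1/\beta=\tau\sqrt{48k\ell}.$$

We have $\sigma\ge s_1\ge\tau$ and $\ln(4/\delta)\le2\ell$. So each of the two releases is $(\epsilon/2,\delta/2)$-PixelDP, the second by Proposition 2.

Also $\tau\sqrt{k\ell}=\alpha$. As in (4), this gives $a_j=f_j(x)+b_j+\sigma W_j$ with $\mathbb Eb_j^2\le(8\alpha)^2$.

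**Decoder.** Fix a maximal $\alpha$-separated subset $\Omega_0$ of $\Omega$, and let $r=\alpha\sqrt{n/\ell}$. The *candidates* are the points of $\Omega_0$ within $r+\alpha$ of $\tilde x$. If there are none, the only candidate is a nearest point of $\Omega_0$. By volume, there are at most $(3+2\sqrt{n/\ell})^n\le e^{2N}$ candidates.

Write $F=(f_1,\dots,f_k)$. Output a candidate $\hat x$ that minimizes $\|a-F(\hat x)\|$.

**Accuracy.** Fix $x^*\in\Omega_0$ within $\alpha$ of $x$. If $\|\tilde x-x\|>r$, then $\|\hat x-x\|\le2\|\tilde x-x\|+\alpha$. This event contributes $O(\alpha^2)$ to the mean squared error, because

$$\mathbb E\big[\|\tilde x-x\|^2\,\mathbf 1\{\|\tilde x-x\|>r\}\big]\le\frac{s_1^4\,\mathbb E\|Z\|^4}{r^2}\le\frac{3n\ell s_1^4}{\alpha^2}\le3\alpha^2.$$

Now condition on any $\tilde x$ with $\|\tilde x-x\|\le r$, so that $x^*$ is a candidate. Put $\Delta=F(\hat x)-F(x^*)$ and $w=F(x)-F(x^*)+b$. Optimality of $\hat x$ gives $\|\Delta\|^2\le2\langle\Delta,w+\sigma W\rangle$, and hence

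$$\|\Delta\|\le2\|w\|+2\sigma J.$$

Here $J$ is the maximum of $|\langle u,W\rangle|$ over the unit vectors $u$ in the directions $F(y)-F(x^*)\ne0$, with $y$ a candidate. We set $J=0$ if there are no such directions.

Since $W$ is independent of $\tilde x$, we have $\mathbb Ee^{J^2/4}\le\sqrt2\,e^{2N}$. Jensen's inequality gives $\mathbb EJ^2\le10N$. Also $\mathbb E\|w\|^2\le k(9\alpha)^2$ and $\sigma^2N=k\alpha^2$. Thus $\mathbb E\|\Delta\|^2=O(k\alpha^2)$, and $\|F(x^*)-F(x)\|^2\le k\alpha^2$ finishes the proof. ∎

A minimax argument now removes the list.

**Theorem 2. (One Auto-encoder for All Tasks)** *For every compactly supported distribution $\mu$ on $\mathbb R^n$, $n\ge\ell$, there is an $(\epsilon,\delta)$-PixelDP map $M:\mathbb R^n\to\operatorname{supp}\mu$ such that, for every query $f$,*

$$\mathbb E_{x\sim\mu}\,\mathbb E\big(f(M(x))-f(x)\big)^2\le CV^2.$$

*Proof.* Let $\Omega=\operatorname{supp}\mu$. By Arzelà–Ascoli, there is a finite set $\mathcal F$ of queries such that every query is within $V$ of a member of $\mathcal F$ on $\Omega$, up to an additive constant. It suffices to treat $f\in\mathcal F$.

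For an $(\epsilon,\delta)$-PixelDP map $M$ into $\Omega$, let $v(M)\in\mathbb R^{\mathcal F}$ list its mean squared errors under $\mu$. These vectors form a bounded set $\mathcal V$, which is convex because mixtures preserve privacy.

Suppose no vector in $\mathcal V$ has all coordinates below $2C_1V^2$. Separating $\mathcal V$ from this open orthant gives a probability vector $\pi$ with $\langle\pi,v\rangle\ge2C_1V^2$ on $\mathcal V$. By boundedness, a nearby rational probability vector $\pi'$ has $\langle\pi',v\rangle>C_1V^2$ on $\mathcal V$. This contradicts Lemma 2 for a list with multiplicities proportional to $\pi'$. ∎

### D. Certified Prediction Procedure

Given a classifier $h$, let $A(x)$ be the one-hot vector of $h(M(x))$. This is a post-processing of $M$, so test (2) applies unchanged.

**Corollary 1. (From Robust to Certified Accuracy)** *Let $(\epsilon,\delta)=(1,0.05)$ and $n\ge4$, and let $M$ be the auto-encoder of Theorem 2. For every labeled distribution with input marginal $\mu$, every classifier $h$ with any number of labels, and every $R>0$,*

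$$\text{certified accuracy of }A\text{ at radius }L\ \ge\ \text{robust accuracy of }h\text{ at radius }R\ -\ \frac{CL^2\sqrt{n\ln n}}{R^2}.$$

*Proof.* Let $\rho(x)=\min\{R,\operatorname{dist}(x,\{x':h(x')\ne h(x)\})\}$. Give each label $i$ an independent random sign $\zeta_i$, and put $f(x)=\zeta_{h(x)}\rho(x)$.

This $f$ is a query. If $h(x)=h(x')$, then $\rho(x)$ and $\rho(x')$ are truncated distances to the same set. Otherwise the open balls of radii $\rho(x)$ and $\rho(x')$ carry different labels, so $\rho(x)+\rho(x')\le\|x-x'\|$.

If $\rho(x)=R$ and $h(M(x))\ne h(x)$, then $(f(M(x))-f(x))^2$ averages to at least $R^2$ over the signs. By Theorem 2, this event has probability at most $CV^2/R^2$.

Apply Markov's inequality. Outside a set of inputs of measure $20CV^2/R^2$, the condition $\rho(x)=R$ implies $\mathbb EA_{h(x)}(x)\ge0.95$. The right side of (2) is then below $0.56$. Finally, $V^2=O(L^2\sqrt{n\ln n})$. ∎

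On these inputs the test still passes if each expected score is replaced by a confidence bound within $0.04$ of it. The Monte Carlo procedure of [1] therefore needs only $O(\log(K/(1-\eta)))$ calls to $h$ for confidence $\eta$.

## IV. Evaluation

Our evaluation is mathematical. It addresses four questions:

- **Q1:** Can another private encoder achieve lower error?
- **Q2:** Can another private encoder certify smaller margins?
- **Q3:** Does the gain extend to 1-norm or $\infty$-norm attacks?
- **Q4:** What computation does the construction require?

### A. Methodology

Assume $\delta\le\epsilon^2/20$, which includes $(1,0.05)$. Assume also $n\ge\ell$ and $k\ge C_0\ell$, where $C_0=2\cdot10^6$. Set

$$Q=\lfloor e^\ell\rfloor,\qquad m=\Big\lceil\frac{\ell}{8\epsilon}\Big\rceil,\qquad\nu=\frac n\ell,\qquad d=\Big\lfloor\min\Big\{\frac k{C_0\ell},\ \nu\Big(1+\frac{\ln\nu}{16}\Big)\Big\}\Big\rfloor.$$

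Then $d\ge1$ and $d\ell\ge c\min(k,N)$.

The hard inputs encode words $z\in[Q]^d$. Write $t(z,z')$ for Hamming distance. Privacy hides each letter, while accurate answers would reveal many letters, as in a reconstruction attack [12]. We need two constructions, proved in Appendices B and C.

**Lemma 3. (Hard Inputs)** *There is a map $\Gamma:[Q]^d\to\mathbb R^n$ with $\|\Gamma z-\Gamma z'\|\le1$ whenever $t(z,z')=1$, and*

$$\|\Gamma z-\Gamma z'\|\ge c_1\min\big\{\sqrt{t(z,z')},\ d^{1/4}\big\}\qquad\text{for all }z,z'.$$

**Lemma 4. (Hard Tasks)** *For any integer $d\ge1$ with $k\ge C_0d\ell$, there are $\psi_1,\dots,\psi_k:[Q]^d\to\mathbb R$ such that:*

1. *$|\psi_j(z)-\psi_j(z')|\le\min\{1,\ 100\,t(z,z')/\sqrt d\}$ for all $j,z,z'$.*
2. *For each $z$, at least $0.997k$ indices $j$ have $|\psi_j(z)|\ge10^{-3}$.*
3. *If $t(z,z')\ge d/4$, then for at least $0.44k$ indices $j$, the values $\psi_j(z)$ and $\psi_j(z')$ have opposite signs and magnitudes at least $10^{-3}$.*

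### B. Optimal Error and Certified Accuracy (Q1, Q2)

**Theorem 3. (Optimality)** *Under the assumptions of §IV-A, there are a finitely supported distribution $\mu$, queries $f_1,\dots,f_k$, and a radius*

$$R\ge c\,\frac L\epsilon\,\ell^{3/4}\min(k,N)^{1/4}$$

*such that the following hold for every $(\epsilon,\delta)$-PixelDP map $M$ on $\mathbb R^n$, with any output space.*

*(a) Any estimates $a_j$ computed from $M(x)$, $x\sim\mu$, satisfy $\frac1k\sum_j\mathbb E|a_j-f_j(x)|\ge0.29R$.*

*(b) Let $(\epsilon,\delta)=(1,0.05)$, and let task $j$ have labels $\operatorname{sign}f_j(x)$. Averaged over $j$, the classifiers $\operatorname{sign}f_j$ have robust accuracy at least $0.997$ at radius $R$. Any networks stacked on $M$ have average certified accuracy at most $0.953$ at radius $L$.*

*Proof.* Let $x_z=mL\,\Gamma z$, and let $\mu$ be the law of $x_z$ for uniform $z$. Define

$$R=10^{-4}c_1mL\,d^{1/4},\qquad f_j(x_z)=1000R\,\psi_j(z).$$

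Since $m\ge\ell/(8\epsilon)$, the radius has the stated size. We have

$$\min\{1,100t/\sqrt d\}\le10\,d^{-1/4}\min\{\sqrt t,d^{1/4}\}.$$

So Lemmas 3 and 4 show that each $f_j$ is 1-Lipschitz on the support of $\mu$. Extend it to a query.

Let $Y=M(x_z)$. Draw $z'$ from the conditional law of $z$ given $Y$, using fresh randomness. Then $(z,Y)$ and $(z',Y)$ have the same law.

Fix a position $i$ and all letters of $z$ except $z_i$. The $Q$ possible inputs are within $mL$ of each other, and $z_i'$ is a post-processing of $Y$. Compare each input with a fixed one by group privacy, and average over $z_i$. This gives

$$P(z_i'=z_i)\le\frac{e^{m\epsilon}}Q+\frac{\delta e^{m\epsilon}}{e^\epsilon-1}.$$

We have $m\epsilon\le\ell/8+\epsilon$, $e^\ell\ge40$ and $\epsilon\ge\sqrt{20\delta}$. The first term is at most $e^{1+\ell/8}/(e^\ell-1)<0.12$. The second is at most

$$\frac{\delta e^{\ell/8}}{1-e^{-\epsilon}}\le\frac{1.6\,\delta e^{\ell/8}}\epsilon\le\frac{1.6\cdot2^{1/8}\delta^{3/8}}{\sqrt{20}}<0.13.$$

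Hence $\mathbb E[d-t(z,z')]\le d/4$. By Markov's inequality, $t(z,z')\ge d/4$ with probability at least $2/3$.

Choose $j$ uniformly and independently. By Lemma 4, with probability at least $0.29$, the values $f_j(x_z)$ and $f_j(x_{z'})$ have opposite signs and magnitudes at least $R$. An estimate computed from $Y$ has the same mean error against both values. The triangle inequality gives (a).

Likewise, any randomized prediction of the sign from $Y$ errs with probability at least $0.145$. Apply this to a label sampled from the $j$th network's scores. Such a label errs with probability below $0.098$ on certified inputs. The average uncertified fraction is therefore at least $0.047$. The robust accuracy follows from item 2 of Lemma 4 and the Lipschitz property. This proves (b). ∎

Theorems 1, 2 and 3(a) together give (1). Taking $k\ge C_0N$ in part (b) shows that the margin $L(n\ln n)^{1/4}$ in Corollary 1 is optimal up to a constant. This remains true if each downstream network is retrained for the encoder.

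### C. Other Norms (Q3)

The dimension-free gain fails for the other two norms analyzed in [1]. For the 1-norm, take $d=\lfloor k/(C_0\ell)\rfloor$. Let $x_z$ concatenate the one-hot encodings of the letters, scaled by $mL/2$. Then $\|x_z-x_{z'}\|_1=mL\,t(z,z')$, so the functions $mL\sqrt d\,\psi_j/100$ are 1-Lipschitz.

The proof of Theorem 3(a) now gives error $\Omega(L\sqrt{k\ell}/\epsilon)$, which independent Gaussian noise already attains. Every finite metric embeds isometrically in an $\infty$-norm space of large enough dimension, so the same bound holds there.

### D. Computational Overhead (Q4)

For queries that already meet the curvature bound, the recoil layer needs one value, one gradient and one vector update per round. For a convex query, the Moreau envelope provides the smoothing. For general queries, Lemma 1 requires nonconvex optimization, and efficient black-box smoothing cannot achieve dimension-free curvature [14].

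Theorem 2 is an existence result. It uses $\mu$ itself and searches a net of exponential size. We give no efficient training procedure and no bound for learning it from samples. The constants are also unoptimized: the bound of Theorem 1 overtakes independent Gaussian noise only when $k$ is in the millions.

## V. Analysis

Three remarks clarify the scope of these results.

First, the choice of privacy definition changes the exponent. The analyses in [2], [5] use a Gaussian-type guarantee at every distance, and any mechanism with that guarantee falls under Proposition 1. The original $(\epsilon,\delta)$ formulation at one attack size is looser for Gaussian noise. However, it admits mechanisms with polynomially smaller worst-case error.

Second, only accuracy depends on the data distribution. The auto-encoder is PixelDP on all of $\mathbb R^n$, so its certificates are sound on adversarial and out-of-distribution inputs. The accuracy guarantee holds for every classifier on most inputs, and the exceptional inputs may depend on the classifier.

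Third, Theorem 1 applies to databases. Let $x$ be any statistic with 2-norm sensitivity $L$, such as the mean of $D$ unit vectors, for which $L=2/D$. Then $k$ adaptive Lipschitz functions of $x$ can each be released with error $O(k^{1/4}\ell^{3/4}/(\epsilon D))$ in any dimension. At fixed error and privacy, this allows on the order of $D^4$ queries, where composition allows $D^2$.

## VI. Related Work

**Certified Defenses from Noise.** The DP-robustness connection, test (2), and the proposal of a separate private auto-encoder come from Lecuyer et al. [1]. Cohen et al. [2] gave the tight certificate for Gaussian noise. Denoised smoothing [3], [4] and adaptive smoothing [5] improve accuracy in practice within the class covered by Proposition 1.

**Label-Free Robustification.** The closest guarantee we know is that of Głuch and Urbanke [6]. They use unlabeled data and padded partitions to make a black-box classifier robust. Their loss in radius is proportional to the dimension, or to the doubling dimension of the data. They need only an accurate base classifier on a well-separated task, whereas Corollary 1 compares against the base classifier's own robust accuracy.

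**Many Private Queries.** For queries that are Lipschitz in the Hamming metric, the square-root cost of composition is optimal [13], [18]. Multiplicative weights methods, including those for nonlinear queries [21], replace it by a dependence on the size of the data universe. Metric privacy is developed in [19], and [20] studies the accuracy of pure metric privacy through the geometry of the space. Our lower bound combines reconstruction [12] with the use of group privacy to obtain a dependence on $\delta$, an idea of Steinke and Ullman [13].

**Hidden-State Arguments.** Shifting one run's noise and paying for the shift is the method of coupling by change of measure [16]. Related arguments underlie privacy amplification by iteration [15] and shifted composition [17]. These typically compare the final states of two processes. Here an answer is released in every round and the two states need never meet. The new ingredients are the random step along the measured gradient and the potential that charges leakage to the distance between states. The step resembles the disturbance caused by a quantum measurement, which Aaronson and Rothblum [22] relate to DP in a different setting.

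## VII. Conclusion

We determined, up to constants, the worst-case cost of sharing one differentially private encoder among robust tasks under 2-norm attacks. It grows as the fourth root of the number of tasks and saturates at the fourth root of $n\log n$. Standard noise layers pay a square root wherever they are placed, and the recoil layer attains the optimum. Finding a trainable auto-encoder with a comparable guarantee remains open.

## Appendix

### A. Proof of Lemma 1

Define

$$u(x)=\inf_y\Big\{f(y)+\frac\beta4\|x-y\|^2\Big\},\qquad g(x)=\sup_z\Big\{u(z)-\frac\beta2\|x-z\|^2\Big\}.$$

Each is an infimum or supremum of translates of a 1-Lipschitz function, shifted by constants, so each is 1-Lipschitz. Optimizing over the distance gives $f-1/\beta\le u\le f$ and $u\le g\le u+1/(2\beta)$.

The function $g(x)+\frac\beta2\|x\|^2$ is a supremum of affine functions, so it is convex. Similarly, $u(z)-\frac\beta4\|z\|^2$ is concave. Moreover,

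$$g(x)-\frac\beta2\|x\|^2=\sup_z\Big\{u(z)-\frac\beta4\|z\|^2-\frac\beta4\|z-2x\|^2\Big\}.$$

This is a partial supremum of a jointly concave function, so it is concave. A function that is both $\beta$-semiconvex and $\beta$-semiconcave is differentiable with $\beta$-Lipschitz gradient [8]. ∎

### B. Proof of Lemma 3

Draw independent vectors $u_{i,a}\sim\mathcal N(0,I/n)$ for $i\le d$ and $a\le Q$. Put $\Gamma_0z=\sum_iu_{i,z_i}$ and $\Gamma=\Gamma_0/8$.

**Neighbors.** We have $d\le\nu(1+\ln\nu)\le\nu^2$ and $\ell\le n$, so $dQ\le e^{2n}$. Gaussian concentration gives $P(\|u_{i,a}\|>4)\le e^{-9n/2}$. With probability at least $0.9$, all the vectors have norm at most 4. This gives the upper bound.

For the lower bound, a pair at Hamming distance $t\ge1$ has difference $\Gamma_0z-\Gamma_0z'\sim\mathcal N(0,2tI/n)$. The chi-squared lower tail gives, for every $\theta>0$,

$$P\big(\|\Gamma_0z-\Gamma_0z'\|\le\theta\sqrt t\big)\le(2\theta)^n.\tag{5}$$

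Let $\theta_0$ be a small absolute constant.

**Close pairs.** Suppose $t\le d^{3/4}$. The difference is determined by at most $d^{3/4}$ triples $(i,z_i,z_i')$. The logarithm of the number of such differences is at most

$$d^{3/4}\ln(dQ^2)\le\ell\,d^{3/4}(\ln d+2)\le C_2\ell\nu=C_2n,$$

because $d\le\nu(1+\ln\nu)$. By (5), all of them have norm above $\theta_0\sqrt t$, except with probability $(2\theta_0e^{C_2})^n$.

**Distant pairs.** Suppose $t>d^{3/4}$. Take $\theta=\theta_0d^{-1/8}$, so that $\theta\sqrt t\ge\theta_0d^{1/4}$. There are at most $e^{2d\ell}$ pairs, and

$$2d\ell\le n\Big(2+\frac{\ln d}8\Big).$$

This is immediate if $d\le\nu$. Otherwise it follows from $d\le\nu(1+(\ln\nu)/16)$ and $\ln\nu\le\ln d$. By (5), the total failure probability is at most $(2e^2\theta_0)^n$.

For small $\theta_0$, all three events hold together with positive probability. Take $c_1=\theta_0/8$. ∎

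### C. Proof of Lemma 4

Independently draw weights $w_{i,a}$ uniform on $[-1,1]$, an offset $\omega$ uniform on $[0,1)$, and uniform signs $(\zeta_r)_{r\in\mathbb Z}$. Define

$$S(z)=\omega+\frac{50}{\sqrt d}\sum_iw_{i,z_i},\qquad\psi(z)=\zeta_{\lfloor S(z)\rfloor}\operatorname{dist}(S(z),\mathbb Z).$$

The map $u\mapsto\zeta_{\lfloor u\rfloor}\operatorname{dist}(u,\mathbb Z)$ is 1-Lipschitz and bounded in magnitude by $1/2$. This gives item 1. The uniform offset gives $P(|\psi(z)|<10^{-3})=0.002$ for each $z$.

Let $t(z,z')\ge d/4$. Then $S(z)-S(z')$ is a sum of independent uniform variables, so it is log-concave. Its variance is $(2500/d)(2t/3)>400$. A log-concave density on the line is at most the reciprocal of its standard deviation [23, Lemma 5.5]. Hence $|S(z)-S(z')|\ge1$ with probability at least $0.9$.

On that event the two signs are independent. So the event in item 3 has probability at least $0.45-0.004=0.446$.

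Let $\psi_1,\dots,\psi_k$ be independent copies of $\psi$. Items 2 and 3 concern at most $2Q^{2d}\le2e^{2d\ell}$ empirical frequencies. By Hoeffding's inequality, each falls more than $0.001$ below its mean with probability at most $e^{-2\cdot10^{-6}k}\le e^{-4d\ell}$. The union bound is $2e^{-2d\ell}<1$, so some choice satisfies all three items. ∎
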